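# When to Show the Sidebar: The Last Slot Dominates Every Oblivious Allocation under Non-Increasing Attention

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the forum model of Sun et al., a sidebar raises the probability that a user visits a few selected threads during one time slot, and the threads are chosen so that the resulting posts influence other users. In this paper, we ask whether this cascade is worth more than simply waiting. We assume that threads are statistically identical, that participation is counted at a deadline, and that visit probabilities do not increase with time. We prove that a uniformly random allocation in the last slot, which starts no cascade, is at least as good as every allocation in any slot that does not depend on the posts observed so far. This holds on every influence network and for every user. In particular, it covers the optimal allocation of new threads, which is NP-hard to find. A policy that does use the observed posts can gain at most $m/B$ times as much, for $m$ threads and sidebars of size $B$. For constant visit probabilities this factor is tight.

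The proofs rest on a rearrangement inequality. We determine exactly the worst-case effect of permuting a non-increasing sequence of visit probabilities. A permutation is harmless on all networks if and only if it raises the visit probability in no slot other than the last.

## Keywords

social influence, participation maximization, sidebar, timing, rearrangement inequality.

## 1. INTRODUCTION

A forum thread grows when users visit it, read the earlier posts, and are persuaded to reply. Sun et al. [11] modeled this process with an influence network and a sequence of visit probabilities $\delta_1,\delta_2,\dots$, which typically decays as the thread ages. In one slot $s$, the forum shows each user $B$ of its $m$ threads in a sidebar, and she visits those with a higher probability $\delta^*$. The *participation maximization* problem is to choose the threads so that the expected number of participants is largest.

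The problem is NP-hard [11]. It is an instance of submodular welfare maximization, and so has a $(1-1/e)$-approximation [12]. What separates it from ordinary recommendation is that a user brought in at slot $s$ may bring in others afterwards.

The slot $s$ is an input to this problem. Sun et al. saw participation grow with $s$ in their simulations, attributed this mainly to the decay of $\delta_t$, and left the choice of $s$ open. One would expect that choice to depend on the network. An early sidebar gives a cascade time to develop. A sidebar in the last slot influences nobody beyond the users who see it.

We ask the following question. *Can a well-chosen early allocation, with all the cascades it starts, gain more than an arbitrary allocation at the deadline?* Call an allocation *oblivious* if it may depend on the whole network but not on the posts made so far. We show that when $\delta_1\ge\dots\ge\delta_K$, where $K$ is the deadline, no oblivious allocation can. This remains true for constant $\delta_t$, where the last slot does not receive a larger boost.

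The reason is an inequality between two counts. Add up, over all users, the expected number of extra participants obtained by making that user visit in slot $s$. We prove that this sum is at most the expected number of users who were influenced in time but never came back to post. The last-slot sidebar collects from these users directly.

Our contributions are threefold. All of them assume a finite deadline and non-increasing visit probabilities.

*(i)* We find the exact worst-case ratio between the participation under any permutation of the visit probabilities and under their non-increasing order (Theorem 1).

*(ii)* We prove the inequality above (Theorem 2). We deduce that random allocation in the last slot dominates every oblivious single-slot allocation, with a sharp constant (Theorem 3).

*(iii)* We show what lies beyond this guarantee. Observing the posts can make an early slot better by a factor of at most $m/B$, which is tight for constant visit probabilities (Theorem 4). Under random allocation, the slots before the last can rank in any order (Theorem 5).

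## 2. RELATED WORK

**Participation maximization.** The closest work is [11], whose model we use. For new threads ($s=1$) it observes that random allocation attains the $(1-1/e)$ guarantee of Vondrák [12]. Our Theorem 3 shows that the same rule, postponed to the deadline, attains at least the full optimum of that problem. This is a comparison between slots, and it does not give a better approximation algorithm for a prescribed slot.

**Cascades with deadlines and boosts.** The live-edge representation and the coverage argument that we use are due to Kempe et al. [7]. Chen et al. [3] added deadlines, random meetings and random logins, and studied seed selection in the resulting models. Lin et al. [8] choose users whose susceptibility is boosted. These works choose whom to treat, whereas we compare the times at which to act.

**Timing of promotions.** Rizoiu and Xie [10] compare early, even and late promotion in a point-process model, and find that the best choice depends on the item. Optimal control has been applied to advertising on networks by Eshghi et al. [4] and by Fibich and Golan [5]; the latter observe a surge of promotion near the end of the horizon in one of their formulations. Jankowski et al. [6] show that postponing seeds helps because the planner can skip users who became active anyway. Our late policy observes nothing, so its advantage has a different source. We know of no earlier result that identifies one best slot for all networks.

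**Comparison inequalities.** Concavity in each random input is a classical tool for comparing first-passage times [1], and optimal orderings of transition probabilities have been studied for random walks on a line [2]. Our proof combines concavity with a symmetric multi-affine polynomial, a device familiar from the theory of polar forms [9].

## 3. USER POSTING MODEL WITH A DEADLINE

We use the live-edge form of the model of [11]. There is a finite set $\mathcal U$ of users and a virtual user $\tau$, who posts in every thread at slot 0. In a given thread, each directed edge $(u,v)$ is *live* independently with probability $w_{u,v}$. Write $L$ for the graph of live edges.

In slot $t\in\{1,\dots,K\}$, each user belongs to the set $V_t$ of visitors independently with probability $\delta_t$. The participants are $A_0=\{\tau\}$ and

$$A_t=A_{t-1}\cup\{v\in V_t:\ v\text{ has an in-neighbor in }A_{t-1}\text{ in }L\}.$$

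This agrees with [11], because each user reads each post at most once. Different threads are independent copies of the process. We call $\delta=(\delta_1,\dots,\delta_K)$ the *schedule*, and write $\sigma(\delta)$ for the expected number of users in $A_K$, not counting $\tau$. Unless we say otherwise,

$$\delta_1\ge\delta_2\ge\dots\ge\delta_K>0. \tag{1}$$

**The deadline.** Slot $K$ is the last slot in which posts count. The simulations of [11] use $K=15$, with decaying or constant schedules.

**Layered networks.** Several of our examples use the following networks. Take $I\subseteq\{1,\dots,K\}$ with $K\in I$, and an integer $n$. Layer $t$ has one user if $t\in I$ and $n$ users otherwise. Edges of weight 1 lead from $\tau$ to all of layer 1, and from all of layer $t$ to all of layer $t+1$. There are no other edges.

The user in layer $K$ is the *target*. She posts exactly when, for every $t$, someone in layer $t$ visits in slot $t$. Under a positive schedule $x$, this has probability

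$$\prod_{t\in I}x_t\prod_{t\notin I}\bigl(1-(1-x_t)^n\bigr)\ \longrightarrow\ \prod_{t\in I}x_t\qquad(n\to\infty). \tag{2}$$

Replacing the target by many copies makes the contribution of all other users negligible.

## 4. REORDERING THE VISIT PROBABILITIES

We first consider a forum with no sidebar that offers the same visit probabilities in a different order. On a directed path the order is irrelevant, since the thread advances in slot $t$ with probability $\delta_t$ wherever it stands. In general the order matters, and its worst-case effect has a closed form.

**Theorem 1.** *Let $\delta$ satisfy (1), and let $\delta'$ be a permutation of $\delta$. On every network,*

$$\sigma(\delta')\ \ge\ \rho\,\sigma(\delta),\qquad\text{where}\quad \rho=\prod_{t<K}\min\Bigl(1,\frac{\delta_t}{\delta'_t}\Bigr).$$

*The same bound holds for each user's probability of posting, and no constant larger than $\rho$ is valid for all networks. In particular, $\sigma(\delta')\ge\sigma(\delta)$ on all networks if and only if $\delta'_t\le\delta_t$ for every $t<K$.*

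Proof. (Outline). A user's probability of posting is concave in each visit probability and affine in the last one. We use these facts to bound it from below by a symmetric polynomial that agrees with it at $\delta$. A symmetric polynomial does not see the permutation. Layered networks show that $\rho$ is best possible. See Appendix A. □

The product omits $t=K$, and this is the content of the theorem. A permutation may take attention away from every slot but the last without losing participants. For example,

$$\sigma(\delta_2,\dots,\delta_K,\delta_1)\ \ge\ \sigma(\delta_1,\dots,\delta_K). \tag{3}$$

When the $\delta_t$ are distinct, exactly $2^{K-1}$ of the $K!$ orders are harmless on all networks: filling slots $K-1,K-2,\dots,1$ in turn leaves two choices at each step. For $K\ge4$, the increasing order is not one of them.

## 5. TIMING THE SIDEBAR

### 5.1 Problem formulation

There are $m$ threads, sidebars have size $B$ with $1\le B\le m$, and $\delta_1<\delta^*\le1$. A *policy for slot $s$* chooses sets $S_1,\dots,S_m\subseteq\mathcal U$, with each user in at most $B$ of them. In slot $s$ only, the users in $S_j$ visit thread $j$ with probability $\delta^*$ instead of $\delta_s$. Equivalently, each of them receives an extra independent visit with probability

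$$\beta_s=\frac{\delta^*-\delta_s}{1-\delta_s}.$$

By (1), $\beta_1\le\dots\le\beta_K$.

A policy knows the network and may be randomized. In general it may also observe all posts made before slot $s$. It is *oblivious* if it does not use them. Every policy for slot 1 is oblivious.

The *gain at $v$* is the increase, over having no sidebar, in the expected number of threads in which $v$ posts. The *gain* is the sum of these over all users. The policy Random gives each user an independent, uniformly random set of $B$ threads. We write $R_s(v)$ and $R_s$ for its gains in slot $s$, and $\mathrm{OPT}_s$ for the largest gain of any policy for slot $s$.

### 5.2 The leverage of a slot

For a single thread without a sidebar, let $\pi_s(u,v)$ be the probability that $v$ does not post, but would post if $u$ were added to $V_s$. Define the *leverage* of slot $s$ on $v$ as

$$h_s(v)=\sum_{u\in\mathcal U}\pi_s(u,v).$$

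In the last slot only $u=v$ contributes. Hence $h_K(v)$ is the probability that $v$ has a live in-neighbor in $A_{K-1}$ and yet never posts. In an earlier slot many users may contribute, each through a cascade.

**Theorem 2.** *If $\delta_s\ge\dots\ge\delta_K>0$, then $h_s(v)\le h_K(v)$ on every network and for every user $v$. The inequality also holds conditionally on $L$ and $V_1,\dots,V_{s-1}$.*

Proof. (Outline). Concavity bounds $h_s(v)$ in terms of the loss caused by deleting slot $s$. Inequality (3) gives a recursion for this loss as the deadline grows, and the recursion closes exactly at $h_K(v)$. See Appendix B. □

### 5.3 Waiting versus optimizing

**Theorem 3.** *Assume (1). The following hold on every network and for every user $v$.*

*(a) Every oblivious policy for slot $s$ has gain at $v$ at most*

$$\frac{\beta_s}{\beta_K}\,R_K(v)\ \le\ R_K(v).$$

*The factor $\beta_s/\beta_K$ is attained on a network with one user.*

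*(b) If Random is applied in a single slot chosen adaptively from the posts made so far, its gain at $v$ is at most $R_K(v)$.*

Proof. (Outline). A thread shown to a set $S$ gains at most $\beta_s\sum_{u\in S}\pi_s(u,v)$ at $v$, with equality in the last slot. Each user lies in at most $B$ sets, so Theorem 2 applies. See Appendix C. □

The proof shows that every oblivious way of filling all sidebars in slot $K$ has the same gain. Even showing the same $B$ threads to everybody at the deadline is at least as good as the optimal allocation of new threads.

**Comparison with the hardness result.** The reduction in [11] uses an increasing schedule, but it carries over to $K=2$, $\delta_1=\delta_2=1/2$, with $m=2$, $B=1$, $\delta^*=1$ and $s=1$. Given a MaxCut instance, let $\tau$ influence one user per vertex, and let each of these influence one user per incident edge, all with weight 1. An edge user joins one thread in expectation if her endpoints see different threads, and $7/8$ of a thread otherwise. The vertex users contribute a constant. So the optimum that Theorem 3 dominates is NP-hard to find under (1) as well.

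## 6. LIMITS OF WAITING

### 6.1 Policies that observe the posts

A policy that observes the posts can send each user to the thread where she is about to matter most. This can make an early slot better, and we can say by how much.

**Theorem 4.** *Assume (1). On every network and for every slot $s$,*

$$\mathrm{OPT}_s\ \le\ \frac mB\cdot\frac{\beta_s}{\beta_K}\,R_K .$$

*If the schedule is constant and $2\le s<K$, then the supremum of $\mathrm{OPT}_s/\mathrm{OPT}_K$, over networks with $\mathrm{OPT}_K>0$, is exactly $m/B$.*

Proof. (Outline). No policy does better than showing every thread to everybody. For tightness, we use many rarely activated chains that feed a common audience. Early on, the threads need different users. At the deadline, they compete for the same sidebars. See Appendix D. □

### 6.2 The order of the earlier slots

The simulations in [11] suggest that later is always better. This is not true on all networks. Let $\eta_t=(\delta^*-\delta_t)/\delta_t$.

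**Theorem 5.** *Assume (1). For every $\theta\in[0,1]^{K-1}$, there is a sequence of networks along which $R_s/R_K\to\theta_s\eta_s/\eta_K$ for all $s<K$. In particular, the slots before the last can rank in any order. For a constant schedule, the closure of the set of attainable vectors $(R_s/R_K)_{s<K}$ is exactly $[0,1]^{K-1}$.*

Proof. (Outline). Take disjoint unions of layered networks. See Appendix E. □

For a constant schedule, therefore, $0\le R_s\le R_K$ is the only restriction on the shape of the curve $s\mapsto R_s$, up to closure.

## 7. DISCUSSION AND CONCLUSION

### 7.1 Discussion

**Other influence models.** Our upper bounds on gains, and the inequalities of Theorems 1 and 2, are proved after fixing $L$. They hold for any distribution of live edges that is common to the threads and independent of the visits. This includes the triggering models of [7].

**Increasing schedules.** Assumption (1) cannot simply be dropped. Take $K=2$, $\delta_1<\delta_2<\delta^*$, and the path $\tau\to u\to v$. Then $R_1(v)=B(\delta^*-\delta_1)\delta_2$ exceeds $R_2(v)=B(\delta^*-\delta_2)\delta_1$.

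**Visits versus meetings.** It matters that attention belongs to users. Suppose instead that each edge is tried in each slot with a constant meeting probability, as in [3], and that the boost raises this probability. Take $K=3$ and the network $\tau\to u\to\{y_1,\dots,y_n\}\to v$, with all weights 1. As $n\to\infty$, a boost in slot 3 has a vanishing effect on $v$, while a boost in slot 1 does not. The last slot is special in the forum model because there a single visit decides whether $v$ posts.

### 7.2 Conclusion

In the forum model with a deadline and non-increasing visit probabilities, knowledge of the influence network alone never justifies showing the sidebar before the last slot. Any advantage of an earlier slot must come from reacting to the posts already made, and it is at most a factor $m/B$ in the gain. This suggests Random in the last slot as a baseline for allocation heuristics. Our results concern participation counts only. They do not model the cost of recommending old threads, against which [11] cautions.

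Theorem 1 compares a non-increasing schedule with its permutations. We leave open a criterion for when one arbitrary schedule dominates another on all networks.

## 8. REFERENCES

[1] J. van den Berg and H. Kesten. Inequalities for the time constant in first-passage percolation. *Annals of Applied Probability*, 3(1):56–80, 1993.

[2] A. Cassel, S. Mannor, and G. Tennenholtz. The pendulum arrangement: maximizing the escape time of heterogeneous random walks. arXiv:2007.13232, 2020.

[3] W. Chen, W. Lu, and N. Zhang. Time-critical influence maximization in social networks with time-delayed diffusion process. In *Proc. of AAAI*, 2012. Full version arXiv:1204.3074.

[4] S. Eshghi, V. M. Preciado, S. Sarkar, S. S. Venkatesh, Q. Zhao, R. D'Souza, and A. Swami. Spread, then target, and advertise in waves: optimal budget allocation across advertising channels. arXiv:1702.03432, 2017.

[5] G. Fibich and A. Golan. Optimal promotions of new products on networks. arXiv:2504.06967, 2025.

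[6] J. Jankowski, B. K. Szymanski, P. Kazienko, R. Michalski, and P. Bródka. Probing limits of information spread with sequential seeding. *Scientific Reports*, 8, 2018.

[7] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *Proc. of KDD*, pages 137–146, 2003.

[8] Y. Lin, W. Chen, and J. C. S. Lui. Boosting information spread: an algorithmic approach. arXiv:1602.03111, 2016.

[9] L. Ramshaw. Blossoms are polar forms. *Computer Aided Geometric Design*, 6(4):323–358, 1989.

[10] M.-A. Rizoiu and L. Xie. Online popularity under promotion: viral potential, forecasting, and the economics of time. arXiv:1703.01012, 2017.

[11] T. Sun, W. Chen, Z. Liu, Y. Wang, X. Sun, M. Zhang, and C.-Y. Lin. Participation maximization based on social influence in online discussion forums. Microsoft Research Technical Report MSR-TR-2010-142, 2010.

[12] J. Vondrák. Optimal approximation for the submodular welfare problem in the value oracle model. In *Proc. of STOC*, pages 67–74, 2008.

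# APPENDIX

## A. PROOF OF THEOREM 1

### A.1 Basic properties

Fix a live-edge graph $L$, a user $v$, and an arbitrary initial set $A_0\ni\tau$. For a schedule $x=(x_1,\dots,x_n)\in[0,1]^n$ of any length $n\ge0$, define

$$F(x)=\Pr[v\in A_n],\qquad Q(x)=\Pr[v\notin A_n\text{ and }v\text{ has a live in-neighbor in }A_n].$$

**Lemma 1.**

*(a) Deleting a zero entry of $x$ does not change $F(x)$.*

*(b) $F$ is non-decreasing and concave in each entry separately.*

*(c) $F(x,z)=F(x)+z\,Q(x)$ for $z\in[0,1]$.*

*(d) $Q(x,z)\ge(1-z)\,Q(x)$ for $z\in[0,1]$.*

Proof. Nothing happens in a slot without visitors, which gives (a). The user $v$ posts in an appended slot exactly when the event defining $Q(x)$ holds and she visits, which gives (c). If that event holds and she does not visit, it still holds one slot later. This gives (d).

For (b), note that $v\in A_n$ if and only if there are a live path $u_0,\dots,u_\ell=v$ with $\ell\ge0$ and $u_0\in A_0$, and slots $t_1<\dots<t_\ell\le n$, such that $u_i\in V_{t_i}$ for $1\le i\le\ell$. Such a path uses each slot at most once.

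Fix a slot $s$ and the visitors in all other slots. If $v\in A_n$ when $V_s=\emptyset$, then $v\in A_n$ for every $V_s$, and we put $W=\emptyset$. Otherwise, let $W$ be the set of users $u$ such that $v\in A_n$ when $V_s=\{u\}$. In this case $v\in A_n$ if and only if $V_s\cap W\ne\emptyset$. Thus

$$F(x)=F(x\text{ with }x_s=0)+\mathbb E\bigl[1-(1-x_s)^{|W|}\bigr], \tag{4}$$

where the law of $W$ does not depend on $x_s$. The right side is non-decreasing and concave in $x_s$. □

We call $W$ the *critical set* of slot $s$.

### A.2 A symmetric lower bound

Let $e_i$ be the $i$-th elementary symmetric polynomial in $K$ variables. Shorter schedules are padded with zeros when used as its arguments. Choose $\Phi=\sum_{i=0}^Kc_ie_i$ so that

$$\Phi(\delta_1,\dots,\delta_j)=F(\delta_1,\dots,\delta_j)\qquad(j=0,\dots,K). \tag{5}$$

This linear system for the $c_i$ is triangular, with diagonal entries $\delta_1\cdots\delta_j>0$, so it has a solution. The polynomial $\Phi$ is symmetric and affine in each variable.

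**Lemma 2.** *Let $1\le n\le K$, and let $x\in[0,1]^n$ satisfy $x_t\le\delta_t$ for all $t<n$. Then $F(x)\ge\Phi(x)$. If also $x_n\le\delta_n$, then $\Phi(x)\ge0$.*

Proof. We use induction on $n$ and, for fixed $n$, on the number of indices $t<n$ with $x_t\ne\delta_t$.

Suppose there is no such index. Both $F$ and $\Phi$ are affine in $x_n$, the former by Lemma 1(c). By (5) they agree at $x_n=0$ and at $x_n=\delta_n$. Hence $\Phi(x)=F(x)\ge0$.

Otherwise, choose $t<n$ with $x_t=\theta\delta_t$ and $\theta<1$. Let $x^+$ be $x$ with $x_t$ replaced by $\delta_t$, and let $x^-$ be $x$ with $x_t$ deleted. By Lemma 1(a,b) and the properties of $\Phi$,

$$F(x)\ge\theta F(x^+)+(1-\theta)F(x^-),\qquad \Phi(x)=\theta\,\Phi(x^+)+(1-\theta)\,\Phi(x^-).$$

The schedule $x^+$ has one fewer index at which it differs from $\delta$. The schedule $x^-$ is shorter. Deletion moves entries to earlier positions, where by (1) the bounds are no smaller. So both schedules satisfy the hypothesis, including the extra condition on the last entry when $x$ does. Both claims follow by induction. □

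### A.3 The inequality and its tightness

For $t<K$, put $\theta_t=\min(1,\delta_t/\delta'_t)$ and $x_t=\theta_t\delta'_t=\min(\delta_t,\delta'_t)$. Put $x_K=\delta'_K$. By monotonicity and Lemma 2,

$$F(\delta')\ge F(x)\ge\Phi(x).$$

Form a random vector $\xi$ from $\delta'$ as follows. Independently for each $t<K$, keep entry $t$ with probability $\theta_t$ and set it to zero otherwise. Since $\Phi$ is multi-affine, $\Phi(x)=\mathbb E\,\Phi(\xi)$.

Every outcome $\xi$, once sorted in non-increasing order, is at most $\delta$ in each coordinate. By symmetry and Lemma 2, $\Phi(\xi)\ge0$. With probability $\prod_{t<K}\theta_t=\rho$, all entries are kept. Therefore

$$F(\delta')\ \ge\ \rho\,\Phi(\delta')\ =\ \rho\,\Phi(\delta)\ =\ \rho\,F(\delta). \tag{6}$$

This holds for every $L$, $v$ and $A_0$. Taking $A_0=\{\tau\}$, averaging over $L$ and summing over $v$ proves the inequality.

For tightness, use the layered network with $I=\{t<K:\delta'_t<\delta_t\}\cup\{K\}$. Let the number of copies of the target tend to infinity, and then let $n\to\infty$. By (2), and because $\delta$ and $\delta'$ have the same product,

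$$\frac{\sigma(\delta')}{\sigma(\delta)}\ \longrightarrow\ \prod_{t\in I}\frac{\delta'_t}{\delta_t}=\prod_{t\notin I}\frac{\delta_t}{\delta'_t}=\rho.$$

Finally, $\rho=1$ exactly when $\delta'_t\le\delta_t$ for all $t<K$. □

## B. PROOF OF THEOREM 2

Proof. It suffices to prove the conditional statement. Fix $L$ and $V_1,\dots,V_{s-1}$, and define $F$ and $Q$ as in Appendix A with initial set $A_{s-1}$. Write $a=\delta_s$. For $s\le n\le K$, put

$$F_n=F(\delta_s,\dots,\delta_n),\qquad D_n=F_n-F(\delta_{s+1},\dots,\delta_n),\qquad Q_n=Q(\delta_s,\dots,\delta_{n-1}).$$

Thus $D_n$ is the loss from deleting slot $s$ when the deadline is $n$. Also $h_K(v)=(1-\delta_K)Q_K$.

**From leverage to deletion.** Let $W$ be the critical set of slot $s$ for the deadline $K$. The event defining $\pi_s(u,v)$ is that $u\in W$ and $V_s\cap W=\emptyset$. For every integer $k\ge0$,

$$k(1-a)^k\le\sum_{i=1}^k(1-a)^i=\frac{1-a}{a}\bigl(1-(1-a)^k\bigr).$$

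By (4) and Lemma 1(a),

$$h_s(v)=\mathbb E\bigl[|W|(1-a)^{|W|}\bigr]\le\frac{1-a}{a}\,D_K. \tag{7}$$

**A recursion for the loss.** Let $s<n\le K$. Since $F$ is affine in its last entry,

$$F(\delta_{s+1},\dots,\delta_n)=\frac{\delta_n}{a}\,F(\delta_{s+1},\dots,\delta_{n-1},a)+\Bigl(1-\frac{\delta_n}{a}\Bigr)F(\delta_{s+1},\dots,\delta_{n-1}).$$

The schedule $(\delta_{s+1},\dots,\delta_{n-1},a)$ is a permutation of $(\delta_s,\dots,\delta_{n-1})$ that raises no entry except possibly the last. By (6), its value is at least $F_{n-1}$. The other value on the right equals $F_{n-1}-D_{n-1}$. So the left side is at least $F_{n-1}-(1-\delta_n/a)D_{n-1}$. Since $F_n=F_{n-1}+\delta_nQ_n$, we obtain

$$D_n\le\delta_nQ_n+\Bigl(1-\frac{\delta_n}{a}\Bigr)D_{n-1}. \tag{8}$$

**Solving the recursion.** We claim that

$$(1-a)D_n\le a(1-\delta_n)Q_n\qquad(s\le n\le K). \tag{9}$$

For $n=s$ this is an equality, because $D_s=aQ_s$. For $n>s$, the induction hypothesis and Lemma 1(d) give

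$$(1-a)D_{n-1}\le a(1-\delta_{n-1})Q_{n-1}\le aQ_n.$$

Multiply (8) by $1-a$, and use $\delta_n\le a$:

$$(1-a)D_n\le\bigl[(1-a)\delta_n+a-\delta_n\bigr]Q_n=a(1-\delta_n)Q_n.$$

This proves (9). Combining (7) with (9) at $n=K$ gives $h_s(v)\le(1-\delta_K)Q_K=h_K(v)$. □

## C. PROOF OF THEOREM 3

Proof. Suppose that one thread is shown to a fixed set $S$ in slot $s$. Condition on $L$ and on the visitors in all other slots, and let $W$ be the critical set of slot $s$. The sidebar changes the outcome for $v$ exactly when no user of $W$ visits unprompted and some user of $W\cap S$ receives an extra visit. This has probability

$$(1-\delta_s)^{|W|}\bigl(1-(1-\beta_s)^{|W\cap S|}\bigr)\le\beta_s\,|W\cap S|\,(1-\delta_s)^{|W|}.$$

Taking expectations, the gain at $v$ in this thread is at most

$$\beta_s\sum_{u\in S}\pi_s(u,v). \tag{10}$$

Equality holds whenever $|W|\le1$ always. This is the case for $s=K$, where $W\subseteq\{v\}$.

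(a) The sets chosen by an oblivious policy are independent of the threads, and all threads have the same values $\pi_s(u,v)$. Sum (10) over the threads. Each user lies in at most $B$ sets, so the gain at $v$ is at most $B\beta_sh_s(v)$.

In slot $K$, every oblivious policy that fills all sidebars has gain exactly $B\beta_Kh_K(v)$ at $v$. In particular, $R_K(v)=B\beta_Kh_K(v)$. The bound now follows from Theorem 2.

On the network with the single edge $\tau\to v$ of weight 1, we have $|W|\le1$ and $h_s(v)=\prod_t(1-\delta_t)$ for every $s$. Hence $R_s(v)=(\beta_s/\beta_K)R_K(v)$.

(b) Until the sidebar appears, the threads evolve as they would without it. Condition on the live-edge graphs, on the visits before slot $s$ in all threads, and on the coins used to choose the slot. This determines whether slot $s$ is chosen.

Random shows a given thread to each user with probability $B/m$. By (10), its conditional gain at $v$ in that thread is at most $(B/m)\beta_sh_s(v)$ in slot $s$, and exactly $(B/m)\beta_Kh_K(v)$ in slot $K$. Here the leverages are conditional ones. By the conditional form of Theorem 2, the first quantity is at most the second. Now sum over the threads, and take expectations over the disjoint events that slot $s$ is chosen, for $s=1,\dots,K$. □

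## D. PROOF OF THEOREM 4

Proof. Extra visits never remove a participant. So any policy for slot $s$ gains at most as much as showing all $m$ threads to all users in that slot. By (10) with $S=\mathcal U$ and by Theorem 2, its gain at $v$ is at most

$$m\beta_sh_s(v)\le m\beta_sh_K(v)=\frac mB\cdot\frac{\beta_s}{\beta_K}R_K(v).$$

For a constant schedule, $\beta_s=\beta_K$. Since $R_K\le\mathrm{OPT}_K$, we get $\mathrm{OPT}_s\le(m/B)\,\mathrm{OPT}_K$.

**The network.** Let every visit probability equal $p<\delta^*$, and let $2\le s<K$. We keep these parameters, $m$ and $B$ fixed, and let $N\to\infty$. There are chain users $x_{i,t}$ for $1\le i\le N$ and $1\le t\le K-1$, and there are $N^2$ leaves. The only edges are:

- $\tau\to x_{i,1}$, of weight $N^{-1/2}$;
- $x_{i,t}\to x_{i,t+1}$, of weight 1;
- from each $x_{i,K-1}$ to each leaf, of weight $1/N$.

The user $x_{i,t}$ cannot post before slot $t$, and a leaf cannot post before slot $K$. Let $Y_j$ be the number of users $x_{i,K-1}$ who post in thread $j$ in slot $K-1$. Given all posts before slot $K$, a leaf who visits thread $j$ in slot $K$ posts with probability $1-(1-1/N)^{Y_j}$. Without an earlier sidebar, $Y_j$ is binomial with $N$ trials and success probability $q=N^{-1/2}p^{K-1}$.

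**The last slot.** Since $\operatorname{Var}Y_j\le Nq$,

$$\mathbb E\max_jY_j\le Nq+\sqrt{mNq}=(1+o(1))Nq.$$

Under any policy for slot $K$, a leaf gains at most $B(\delta^*-p)\,\mathbb E[\max_jY_j]/N$. The chain users together gain at most $mKN=o(N^2q)$. Hence

$$\mathrm{OPT}_K\le(1+o(1))\,B(\delta^*-p)N^2q.$$

**Slot $s$.** For each $i$, show $x_{i,s}$ the first thread in which $x_{i,s-1}$ has posted, if there is one. Fix a thread $j$. With probability at least $1-mN^{-1/2}$, the edge $\tau\to x_{i,1}$ is not live in any other thread, and this event is independent of thread $j$. On this event, $x_{i,s}$ is shown thread $j$ whenever $x_{i,s-1}$ has posted there.

Thus $x_{i,K-1}$ posts in thread $j$ in slot $K-1$ with probability $q'=(1+o(1))(\delta^*/p)\,q$. The chains remain independent, so $Y_j$ is binomial with success probability $q'$.

If $Y$ is binomial with $N$ trials and success probability $r\to0$, then

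$$\mathbb E\bigl[1-(1-1/N)^Y\bigr]=1-(1-r/N)^N=(1+o(1))\,r.$$

Each leaf therefore gains $(1+o(1))\,p(q'-q)=(1+o(1))(\delta^*-p)\,q$ in each thread. No user loses, so

$$\mathrm{OPT}_s\ge(1+o(1))\,m(\delta^*-p)N^2q.$$

The ratio $\mathrm{OPT}_s/\mathrm{OPT}_K$ thus tends to $m/B$. □

## E. PROOF OF THEOREM 5

Proof. Within one thread, Random in slot $s$ replaces $\delta_s$ by $\delta_s\bigl(1+(B/m)\eta_s\bigr)$, and the visits of different users remain independent. By (2), in the layered network for $I$, the gain at the target over all $m$ threads tends to

$$B\,\eta_s\,\mathbf 1[s\in I]\prod_{t\in I}\delta_t\qquad(n\to\infty).$$

Put $\theta_K=1$. Let $\lambda_I$ be the probability of the set $I$ when each $t$ is included independently with probability $\theta_t$. Then $\sum_{I\ni s}\lambda_I=\theta_s$.

Take the union of the layered networks for all $I\ni K$, disjoint apart from $\tau$. Give the network for $I$ exactly $\lfloor M\lambda_I/\prod_{t\in I}\delta_t\rfloor$ copies of its target. Letting $M\to\infty$ and then $n\to\infty$, we obtain $R_s/M\to B\eta_s\theta_s$ for every $s\le K$. A diagonal sequence of networks has the stated limits.

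Since every $\eta_s$ is positive, $\theta$ can be chosen to realize any strict order of the first $K-1$ slots. For a constant schedule the $\eta_s$ are equal, so every point of $[0,1]^{K-1}$ is a limit. By Theorem 3, no point outside this cube is attainable. □
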